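# THE OPTIMAL RATE IN THE UNIFORM REDUCTION PRINCIPLE FOR LONG-RANGE DEPENDENT LINEAR FIELDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We study the remainder left when the weighted empirical process of a linear field on $\mathbb Z^d$, observed on a cube of side $N$, is replaced by its linear term. The coefficients are $O(|u|^{-\beta})$, $d/2<\beta<d$, and are asymptotic to a nonzero multiple of $|u|^{-\beta}$ near one direction. The innovations have a moment of order $p>2$ and may be discrete. They may also be dependent, provided their long-run variance is positive and their weak dependence coefficients decay faster than any power. The probability that the remainder reaches the order $N^{3d/2-\beta}$ of the linear term is shown to be $O(N^{-\kappa_*+\eta})$ for every $\eta>0$, where $\kappa_*=p\beta(3d-2\beta)/(2d)-d$. For independent innovations the bound holds with $\eta=0$, and no larger exponent is valid under the same moment assumption.

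MSC: 60F17; 60G60; 60F10

## 1. Introduction and main results

Consider a stationary linear random field
$$X_t=\sum_{u\in\mathbb Z^d}b_u\zeta_{t+u},\qquad t\in\mathbb Z^d,$$
with centered innovations of finite variance and coefficients that decay like $|u|^{-\beta}$, $d/2<\beta<d$. Such a field is long-range dependent: its sum over $A_N=[1,N]^d\cap\mathbb Z^d$ is typically of order $N^{3d/2-\beta}$. Rank statistics and robust regression estimators are functionals of its weighted empirical process, see Koul and Mukherjee [12]. Their asymptotic theory rests on the *uniform reduction principle*, which says that
$$\mathcal S_N(x)=\sum_{t\in A_N}\gamma_{N,t}\{I(X_t\le x+\xi_{N,t})-F(x+\xi_{N,t})+f(x+\xi_{N,t})X_t\}\tag{1.1}$$
is $o_P(N^{3d/2-\beta})$ uniformly in $x$. Here $F$ and $f$ are the distribution function and the density of $X_0$, and the weights $\gamma_{N,t}$ and shifts $\xi_{N,t}$ are non-random.

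The principle goes back to Dehling and Taqqu [3] for Gaussian sequences. Linear sequences with i.i.d. innovations were treated by Ho and Hsing [11], Giraitis, Koul and Surgailis [9], Giraitis and Surgailis [10] and Wu [15]. Doukhan, Lang and Surgailis [4] extended it to fields. They assume that the weights and shifts are bounded, and that the innovations are i.i.d. with $\mathbb E|\zeta_0|^{2+\delta}<\infty$ and a polynomially decaying characteristic function. They obtain
$$\mathbb P\Big(\sup_x|\mathcal S_N(x)|>\varepsilon N^{3d/2-\beta}\Big)\le C(\varepsilon)N^{-\kappa_0/2},\qquad \kappa_0=\min\{\beta-d/2,\ \beta\delta\}.\tag{1.2}$$
(Formula (1.8) of [4] shows $\beta d$ for $\beta\delta$; we quote the value given by the proof.) Doukhan, Lang, Surgailis and Viano [5] later allowed, for $d=1$, an additive weakly dependent term, the long memory part still having i.i.d. innovations. Chen and Wu [2] proved sharp tail bounds for empirical processes of causal linear sequences with i.i.d. innovations. Their bounds concern the empirical process itself rather than the remainder (1.1).

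In this paper we find the best exponent in (1.2). We also show that, up to an arbitrarily small loss, it remains valid for weakly dependent innovations. No smoothness of the innovation law and no bound on the shifts are needed.

We now state the assumptions. Let $|\cdot|$ be the sup norm and $|u|_+=|u|\vee1$. We suppose that, for some $\beta\in(d/2,d)$, $B\ne0$ and $\omega\in\mathbb R^d$ with $|\omega|=1$,
$$|b_u|\le C|u|_+^{-\beta},\qquad |u|^\beta b_u\to B\quad\text{as }|u|\to\infty,\ u/|u|\to\omega.\tag{1.3}$$
The coefficients of [4] satisfy (1.3) as soon as their angular function is nonzero at one of its continuity points.

The field $\{\zeta_u\}$ is strictly stationary and, for some $p>2$,
$$\mathbb E\zeta_0=0,\qquad \mathbb E|\zeta_0|^p<\infty,\qquad \sigma^2:=\sum_u\operatorname{cov}(\zeta_0,\zeta_u)>0.\tag{1.4}$$
It is weakly dependent in the sense of Doukhan and Louhichi [6]: there is $\tau\ge0$ such that, for every $k>0$,
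$$\big|\operatorname{cov}\big(g(\zeta_u,u\in U),\,h(\zeta_u,u\in V)\big)\big|\le C_k(|U|+|V|)^\tau\operatorname{dist}(U,V)^{-k}.\tag{1.5}$$
Here $U,V$ are any disjoint finite sets, and $g,h$ are any functions that are bounded by 1 and 1-Lipschitz for the $\ell^1$ norm. The series in (1.4) then converges absolutely (Section 3).

We also let the shifts range over a linear family. Fix $m\ge0$ and non-random vectors $v_{N,t}\in\mathbb R^m$. Define $\mathcal S_N(x,\vartheta)$ by (1.1) with $\xi_{N,t}+\langle v_{N,t},\vartheta\rangle$ in place of $\xi_{N,t}$, and put
$$\mathcal S_N^*=\sup_{x\in\mathbb R,\ \vartheta\in\mathbb R^m}|\mathcal S_N(x,\vartheta)|.$$
The supremum in (1.2) is the case $m=0$. Finally, let
$$\rho=\max\Big\{\frac d2,\ 2d-2\beta,\ \frac{d^2}{p\beta}\Big\},\qquad M_N=\sup_{u\in\mathbb Z^d}\frac{|\zeta_u|}{(1+|u|/N)^\beta},\qquad \Lambda_N=N^\rho+M_N^{d/\beta}.$$

**THEOREM 1.1.** – *Assume* (1.3)–(1.5). *Then $X_0$ has a bounded density $f$ with bounded derivatives of all orders. If $|\gamma_{N,t}|\le1$, then for all $\eta,k>0$ and $N\ge1$,*
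$$\mathbb P\big(\mathcal S_N^*>N^\eta\Lambda_N\big)\le CN^{-k},$$
*where $C$ does not depend on $N$, $\gamma_{N,t}$, $\xi_{N,t}$ or $v_{N,t}$.*

Thus, outside an event of very small probability, a large remainder requires a large innovation. Put $\kappa(\alpha)=p\beta\alpha/d-d$, which is positive for $\alpha>\rho$.

**COROLLARY 1.2.** – *In the setting of Theorem* 1.1, *for all $\alpha>\rho$ and $\varepsilon,\eta>0$,*
$$\mathbb P(\mathcal S_N^*>\varepsilon N^\alpha)\le CN^{-\kappa(\alpha)+\eta}.$$
*Moreover, $\mathcal S_N^*=O(N^{\rho+\eta})$ almost surely.*

The level in (1.2) is $\alpha=3d/2-\beta$, which lies in $(\rho,d)$. The corresponding exponent is
$$\kappa_*=\kappa(3d/2-\beta)=\frac{(d-\beta)(2\beta-d)}d+(p-2)\beta\Big(\frac32-\frac\beta d\Big).$$
With $p=2+\delta$ we always have $\kappa_*>\beta\delta/2\ge\kappa_0/2$. Unlike $\kappa_0$, the exponent $\kappa_*$ has a positive limit as $\delta\to0$ and is unbounded as $\delta\to\infty$. For $d=2$, $\beta=3/2$ and $p=4$, the exponent $1/4$ in (1.2) becomes $5/2$.

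**COROLLARY 1.3.** – *Assume* (1.3)–(1.5). *Suppose also that $N^{2\beta-3d}\sum_u(\sum_{t\in A_N}b_{u-t})^2\to c_1^2$, as is the case in* [4]. *Then the empirical distribution function $\widehat F_N$ of $\{X_t,\ t\in A_N\}$ satisfies*
$$N^{\beta-d/2}(\widehat F_N-F)\Rightarrow\sigma c_1fZ$$
*in the uniform topology, with $Z$ standard normal.*

For independent innovations the loss $\eta$ disappears, and there is a lower bound.

**THEOREM 1.4.** – *Assume* (1.3) *and* (1.4) *with i.i.d. innovations. Let $m=0$, $|\gamma_{N,t}|\le1$, $\rho<\alpha<d$ and $\varepsilon>0$. Then*
$$\mathbb P(\mathcal S_N^*>\varepsilon N^\alpha)\le CN^{-\kappa(\alpha)}.\tag{1.6}$$
*If $\gamma_{N,t}\equiv1$ and $\xi_{N,t}\equiv0$, there are $c,C_1>0$ such that, for all large $N$,*
$$\mathbb P(\mathcal S_N^*>\varepsilon N^\alpha)\ge cN^d\,\mathbb P\big(C_1N^{\alpha\beta/d}<|\zeta_0|\le2C_1N^{\alpha\beta/d}\big).\tag{1.7}$$

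Take the innovation density proportional to $(1+x^2)^{-(p+1)/2}\log^{-2}(2+x^2)$, rescaled to unit variance. It satisfies the assumptions of [4] with $\delta=p-2$, and the right side of (1.7) is of order $N^{-\kappa(\alpha)}/\log^2N$. Hence $\kappa_*$ is the best possible exponent in (1.2).

For causal sequences with smooth i.i.d. innovations and $p=4$, the almost sure rate in Corollary 1.2 is that of [11]. In that setting [11,15] also give higher order expansions, which we do not consider. The power $d/\beta$ in $\Lambda_N$ reflects the mechanism behind the stable limits of Surgailis [13] for $d=1$.

Theorem 1.1 follows from two lemmas, which treat the smooth and the rough part of the indicator function. Following Erdős, Knowles and Yau [7], we write $V\prec W$ if $\mathbb P(|V|>N^\eta W)=O(N^{-k})$ for all $\eta,k>0$. Both lemmas assume (1.3)–(1.5).

**LEMMA 1.5.** – *Uniformly in real $C^2$ functions $g_t$ with $|g_t|,|g_t'|,|g_t''|\le1$,*
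$$\sum_{t\in A_N}\big\{g_t(X_t)-\mathbb Eg_t(X_t)-X_t\,\mathbb Eg_t'(X_t)\big\}\prec\Lambda_N.$$

Fix a real even Schwartz function $K$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$K_\lambda(y)=\lambda K(\lambda y),\qquad \iota_\lambda(y)=\int_{\lambda y}^\infty K(v)\,dv,\qquad \nu=\frac d{2\beta}\in(1/2,1).$$

**LEMMA 1.6.** – *The function $\phi(a)=\mathbb Ee^{iaX_0}$ decays faster than any power of $|a|$. For $0<\eta<1-\nu$ and every even $q\ge2$, uniformly in $x_t\in\mathbb R$ and $|\gamma_t|\le1$,*
$$\Big\|\sum_{t\in A_N}\gamma_t\{I(X_t\le x_t)-\iota_{N^\eta}(X_t-x_t)\}\Big\|_q\le CN^{d/2+(d+1)\eta}.$$

The martingale decompositions of [11,4] rely on independent innovations, and we do not use them. For Lemma 1.5 we add the innovations to $X_t$ in shells of geometrically growing radii. Each shell contributes a sum of nearly independent blocks, as in the multilevel local dependence of Fischer [8]. The main point is that, once the linear term is removed, a block of side $s$ is bounded by $s^{2d-2\beta}$ plus the power $d/\beta$ of the largest nearby innovation.

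For Lemma 1.6, the smoothing comes from the central limit theorem for distant innovations. A function of $X_t$ that oscillates at frequency $\lambda$ turns out to have a dependence range of about $\lambda^{1/\beta}$. This reduces the estimate on a cube of side $N$ to the same estimate on a cube of side about $N^\nu$, and the reduction can be iterated.

Section 2 gives examples and an application. Section 3 derives Theorem 1.1 and its corollaries from the two lemmas, which are proved in Sections 4 and 5. Theorem 1.4 is proved in Section 6.

## 2. Some applications

### 2.1. Dependent innovations

*Mixing fields.* Suppose that the strong mixing coefficient between $\{\zeta_u,u\in U\}$ and $\{\zeta_u,u\in V\}$ is bounded by the right side of (1.5). Then (1.5) follows from the covariance inequality for bounded variables. This covers finitely dependent fields.

*Bernoulli shifts.* Let $\zeta_u=\Phi(e_{u+v},v\in\mathbb Z^d)$ with i.i.d. $e_v$. Suppose that $\zeta_0$ can be approximated in $L^1$ by a function of $\{e_v,|v|\le r\}$ with error $O(r^{-k})$ for every $k$. Taking $r=\operatorname{dist}(U,V)/3$ gives (1.5). No mixing is required.

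An example is the GARCH(1,1) sequence
$$\zeta_t=e_t\Big(a_0\sum_{j\ge0}\prod_{l=1}^j(a_1e_{t-l}^2+a_2)\Big)^{1/2},\qquad a_0>0,\quad a_1,a_2\ge0,$$
where $\mathbb Ee_0=0$, $0<\mathbb E|e_0|^p<\infty$ and $\mathbb E(a_1e_0^2+a_2)^{p/2}<1$. The series converges geometrically in $L^{p/2}$, and $\sigma^2=\mathbb E\zeta_0^2>0$. So Theorem 1.1 applies to long memory FARIMA sequences driven by this noise, even if $e_0$ is discrete.

*Associated fields.* For such fields the left side of (1.5) is at most $\sum_{u\in U,v\in V}\operatorname{cov}(\zeta_u,\zeta_v)$, see [1]. It is therefore enough that the covariances decay faster than any power.

### 2.2. Regression estimators

Suppose that one observes $\langle v_{N,t},\theta\rangle+X_t$, $t\in A_N$, under (1.3)–(1.5). Assume that $F(0)=1/2$, $f(0)>0$, the $v_{N,t}$ are uniformly bounded, and the eigenvalues of $\Gamma_N=N^{-d}\sum_tv_{N,t}v_{N,t}^\top$ are bounded away from zero. Then the least absolute deviation and least squares estimators satisfy
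$$\hat\theta_{lad}-\hat\theta_{ls}=O_P(N^{\rho-d+\eta})\qquad\text{for every }\eta>0.\tag{2.1}$$
The bound given in [4], for smooth i.i.d. innovations, is $o_P(N^{d/2-\beta})$.

To prove (2.1), note that
$$D_N(\vartheta)=N^{-d}\sum_tv_{N,t}\{I(X_t\le\langle v_{N,t},\vartheta\rangle)-1/2\}$$
is a subgradient of the convex function $(2N^d)^{-1}\sum_t|X_t-\langle v_{N,t},\vartheta\rangle|$. By (3.2) below, $\vartheta_0=\hat\theta_{ls}-\theta$ is $O_P(N^{d/2-\beta})$. Theorem 1.1, Taylor's formula and (3.2) give, uniformly in $\vartheta$,
$$D_N(\vartheta)=f(0)\Gamma_N(\vartheta-\vartheta_0)+O_P(1)\big(|\vartheta|^2+|\vartheta|N^{d/2-\beta}+N^{\rho-d+\eta/2}\big).$$
Take $\eta$ small and consider the sphere of center $\vartheta_0$ and radius $N^{\rho-d+\eta}$. There the error term is $O_P(N^{\rho-d+\eta/2})$, because $d-2\beta\le\rho-d$. Hence, with probability tending to one, $\langle D_N(\vartheta),\vartheta-\vartheta_0\rangle>0$ on the whole sphere, and every minimizer lies inside it.

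## 3. Proofs of Theorem 1.1 and its corollaries

We may assume that $N$ is large. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. Constants may depend on the model and on fixed parameters such as $\eta,k,q,D$, but never on sites, weights, thresholds or test functions. The relation $\prec$ is transitive and is preserved by products. By the union bound, it is also preserved by sums and maxima over $N^{O(1)}$ indices.

Truncating the innovations at level $T\ge1$ and using (1.5), we get
$$|\operatorname{cov}(\zeta_0,\zeta_u)|\le C_kT^2|u|^{-k}+CT^{1-p/2}.$$
The choice $T=|u|^{k/4}$, with $k$ large, shows that the covariances are summable. Therefore
$$\Big\|\sum_uc_u\zeta_u\Big\|_2^2\le C\sum_u|c_u|^2.\tag{3.1}$$
By (1.3), $\sum_u|b_ub_{u+t}|\le C|t|_+^{d-2\beta}$. So if $W$ lies in a cube of side $r$ and $|c_t|\le1$, then
$$\Big\|\sum_{t\in W}c_tX_t\Big\|_2^2\le C\sum_u\Big(\sum_{t\in W}|b_{u-t}|\Big)^2\le C|W|\,r^{2d-2\beta}.\tag{3.2}$$
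Since $p\beta>d$, we also have
$$\mathbb EM_N^p\le\sum_u(1+|u|/N)^{-p\beta}\,\mathbb E|\zeta_0|^p\le CN^d.\tag{3.3}$$

Call a random variable *tame* if, for some fixed $D$, it is a function of at most $N^D$ innovations, and both the Lipschitz constant of this function and its modulus at the origin are at most $N^D$. The sites of these innovations form its *support*. From now on, (1.5) is used in the following form.

**(F)** *Let $V,V'$ be tame and bounded by a fixed power of $N$. If the distance between their supports is at least a fixed positive power of $N$, then $\mathbb EVV'-\mathbb EV\,\mathbb EV'$ is negligible.*

**LEMMA 3.1.** – *Fix $C,D,\eta>0$. Let $S=\sum_uc_u\zeta_u$, where at most $N^D$ of the real numbers $c_u$ are nonzero, $\sum c_u^2\le C$ and $\max|c_u|\le CN^{-\eta}$. Then $\mathbb Ee^{iS}-e^{-\mathbb ES^2/2}\to0$, uniformly in such coefficients.*

*Proof.* – We use Bernstein's blocks. Let $\ell=\lfloor N^{\eta'}\rfloor$, and take a periodic array of cubes of side $\ell^2$ separated by gaps of width $\ell$. By averaging over translations, we can arrange that the gaps contribute $O(1/\ell)$ to $\sum c_u^2$. By (3.1) they may be deleted.

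Let $S_j$ be the sums over the cubes. By (F), $\mathbb Ee^{iS}-\prod_j\mathbb Ee^{iS_j}\to0$. By summability of the covariances, $\mathbb ES^2-\sum_j\mathbb ES_j^2\to0$. For small $\eta'>0$,
$$\sum_j\mathbb E|S_j|^p\le C\ell^{2d(p-1)}\sum_u|c_u|^p\le C\ell^{2d(p-1)}N^{-\eta(p-2)}\to0.$$
Lyapunov's theorem, applied to independent copies of the $S_j$, completes the proof. $\square$

*Proof of Theorem* 1.1. – The smoothness of $f$ follows from the decay of $\phi$. For $\mathbf x=(x_t)\in[-\infty,\infty]^{A_N}$ put
$$\Sigma(\mathbf x)=\sum_{t\in A_N}\gamma_{N,t}\{I(X_t\le x_t)-F(x_t)+f(x_t)X_t\},$$
where terms with infinite $x_t$ vanish. We first show that
$$\Sigma(\mathbf x)\prec\Lambda_N\quad\text{uniformly in non-random }\mathbf x.\tag{3.4}$$

Let $\lambda=N^\eta$ with $\eta$ small. Apply Lemma 1.5 to $c\lambda^{-2}\gamma_{N,t}\iota_\lambda(\cdot-x_t)$. Here $\mathbb E\iota_\lambda'(X_t-x)=-K_\lambda*f(x)$, and
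$$\sup_x|K_\lambda*f(x)-f(x)|\le C\int_{|a|>\lambda}|\phi(a)|\,da$$
is negligible. So $K_\lambda*f$ can be replaced by $f$ with an error $\prec1$. Lemma 1.6 and Markov's inequality control the remaining part of the indicators, together with its mean. Thus $\Sigma(\mathbf x)\prec N^{(d+1)\eta}\Lambda_N$ for every small $\eta$, which is (3.4).

To pass to the supremum we may assume that $0\le\gamma_{N,t}\le1$. Let $L=\lceil N^{2(d+k)}\rceil$, and choose $-\infty=z_0<\dots<z_L=\infty$ with $F(z_j)=j/L$. Since $f$ is nonnegative and Lipschitz, an oscillation $\Delta$ of $f$ on an interval forces that interval to have mass at least $c\Delta^2$. So $f$ oscillates by at most $CL^{-1/2}$ on each $[z_j,z_{j+1}]$.

Given $(x,\vartheta)$, let $x_t^-,x_t^+$ be the consecutive grid points with
$$x_t^-\le x+\xi_{N,t}+\langle v_{N,t},\vartheta\rangle<x_t^+.$$
By monotonicity of the indicators,
$$\Sigma(\mathbf x^-)-E\le\mathcal S_N(x,\vartheta)\le\Sigma(\mathbf x^+)+E,\qquad E=N^d/L+CL^{-1/2}\sum_{t\in A_N}|X_t|,$$
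and $\mathbb P(E>1)\le CN^{-k}$. The vectors $\mathbf x^\pm$ are determined by the signs of at most $N^dL$ non-random affine functions on $\mathbb R^{m+1}$. They therefore take at most $C(N^dL)^{m+1}$ values. The theorem follows from (3.4) and the union bound. $\square$

*Proof of Corollary* 1.2. – For small $\eta'>0$, the probability is at most
$$CN^{-k}+\mathbb P\big(M_N^{d/\beta}>\varepsilon N^{\alpha-\eta'}/2\big),$$
and (3.3) gives the first claim. The sequence $M_N$ is nondecreasing. So (3.3) and the Borel–Cantelli lemma along $N=2^j$ give $M_N=O(N^{d/p+\eta'})$ almost surely. The second claim now follows from Theorem 1.1 with $k=2$. $\square$

*Proof of Corollary* 1.3. – By Corollary 1.2 it suffices to prove that $\sum_uc_u\zeta_u\Rightarrow\sigma c_1Z$, where $c_u=N^{\beta-3d/2}\sum_{t\in A_N}b_{u-t}$. We have
$$\sum_uc_u^2\to c_1^2,\qquad \max_u|c_u|\le CN^{-d/2},\qquad \sum_{|u|>N^2}c_u^2\to0.$$
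For fixed $v$, apply the second inequality in (3.2) to the symmetric difference of $A_N$ and $A_N-v$. It gives $\sum_u(c_{u+v}-c_u)^2=O(1/N)$. Hence the variance $\sum_v\operatorname{cov}(\zeta_0,\zeta_v)\sum_uc_uc_{u+v}$ tends to $\sigma^2c_1^2$, by dominated convergence. Now delete the sites $|u|>N^2$ and apply Lemma 3.1 to each fixed multiple of the sum. $\square$

## 4. Proof of Lemma 1.5

Put $\psi(y)=\min(|y|,y^2)$. We use the inequalities $\psi(cy)\le c^2\psi(y)$ for $c\ge1$, $\psi(y+y')\le4\psi(y)+4\psi(y')$, and $\psi(y)\le|y|^\mu$ for $1\le\mu\le2$.

**LEMMA 4.1.** – *Fix $D\ge1$. Let $\mathcal I\subset\mathbb Z^d$ have at most $N^D$ points, let $r\ge1$ and $t_0\in\mathbb Z^d$, and let $V_i,G_i$, $i\in\mathcal I$, be real tame variables such that:*

(a) *the support of $V_i$ lies within distance $Dr$ of $t_0+ri$;*

(b) *$|G_i|\le1$, and the $G_i$ are constants or have supports at distance at least $N^{1/D}$ from the supports of all the $V_j$;*

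(c) *$\sum_i\mathbb E\psi(V_i/T)\prec1$ for a non-random $T\ge1$.*

*Then*
$$\sum_iG_i(V_i-\mathbb EV_i)\prec T+\max_i|V_i|.$$

*Proof.* – Let $W_i=(-1)\vee(V_i/T)\wedge1$. Then $W_i^2\le\psi(V_i/T)$, and $|V_i-TW_i|$ is bounded both by $|V_i|W_i^2$ and by $T\psi(V_i/T)$. So the modulus of the sum is at most
$$T\Big|\sum_iG_i(W_i-\mathbb EW_i)\Big|+\max_i|V_i|\sum_iW_i^2+T\sum_i\mathbb E\psi(V_i/T).$$
It suffices to show that $\sum G_i(W_i-\mathbb EW_i)$ and $\sum(W_i^2-\mathbb EW_i^2)$ are both $\prec1$.

Fix $\eta>0$ and an even $q$. Split $\mathcal I$ into $O(N^{d\eta})$ residue classes modulo $\lceil N^\eta+2D\rceil$. Within a class, the supports of the $W_i$ are at least $N^\eta$ apart. Expand the $q$th moment of either sum over one class, and apply (F) to each monomial. Up to a negligible error, the moment is the same as if the $W_i$ were independent of each other and of the family $(G_i)$. In that case Rosenthal's inequality, conditionally on $(G_i)$, bounds it by $C(1+\sum\mathbb EW_i^2)^{q/2}$.

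Both full sums therefore have $L^q$ norm $O(N^{(d+1)\eta})$. Since $q$ and $\eta$ are arbitrary, Markov's inequality gives the claim. $\square$

In particular, take $V_u=\zeta_u$ for $u\in U$, with $r=1$ and $T=|U|^{1/2}$. For $|U|\le N^D$ and multipliers as in (b), we get
$$\sum_{u\in U}G_u\zeta_u\prec|U|^{1/2}+\max_{u\in U}|\zeta_u|.\tag{4.1}$$

*Proof of Lemma* 1.5. – Fix $\eta\in(0,1/2)$ and $k>0$. Put $r_j=4^j\lceil N^\eta\rceil$ and
$$X_{t,j}=\sum_{|u|\le r_j}b_u\zeta_{t+u},\qquad Y_{t,j}=X_{t,j}-X_{t,j-1},\qquad H_t(y)=g_t(y)-y\,\mathbb Eg_t'(X_t).$$
We have to estimate the centered sum of the $H_t(X_t)$. By (3.1),
$$\|X_t-X_{t,j}\|_2\le Cr_j^{d/2-\beta}\quad(j\ge0),\qquad \|Y_{t,j}\|_2\le Cr_j^{d/2-\beta}\quad(j\ge1).\tag{4.2}$$
Let $J\ge2$ be the least integer with $r_J^{\beta-d/2}\ge N^{d+k}$, so that $J=O(\log N)$. Replacing $X_t$ by $X_{t,J}$ changes the centered sum by more than 1 only with probability $O(N^{-k})$. We write
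$$H_t(X_{t,J})=H_t(X_{t,1})+\sum_{j=2}^J\{H_t(X_{t,j})-H_t(X_{t,j-1})\},$$
where all terms are tame.

For the first term, $\|H_t(X_{t,1})\|_2\le C$ and $|H_t(X_{t,1})|\le1+Cr_1^dM_N$. Apply Lemma 4.1 with $T=N^{d/2}$ on each residue class modulo $r_1$. This gives
$$\sum_{t\in A_N}\{H_t(X_{t,1})-\mathbb EH_t(X_{t,1})\}\prec N^{2d\eta}\Lambda_N.\tag{4.3}$$

Now fix $2\le j\le J$ and let $s=\min(r_{j-2},N)$. Partition $A_N$ into the nonempty boxes $Q=A_N\cap(si+A_s)$, and put
$$V_Q=\sum_{t\in Q}\{H_t(X_{t,j})-H_t(X_{t,j-1})\},$$
$$M_Q=\sup_u\frac{|\zeta_u|}{(1+|u-si|/s)^\beta},\qquad y_Q=s^{d/2-\beta}+s^{-\beta}M_Q.$$
Then $M_Q\le2^\beta M_N$, and $\mathbb EM_Q^p\le Cs^d$ by (3.3). Innovations within distance $r_l$ of $Q$ are bounded by $(2+r_l/s)^\beta M_Q$. So (4.1) yields, for $t\in Q$ and $1\le l\le J$,
$$Y_{t,l}\prec r_l^{d/2-\beta}+\min(r_l,s)^{-\beta}M_Q.\tag{4.4}$$
In particular, $Y_{t,l}\prec y_Q$ when $r_l\ge s$.

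*Step 1: a first order bound.* We claim that, for uniformly bounded and uniformly Lipschitz functions $h_t$,
$$\sum_{t\in Q}\{h_t(X_{t,j-2})-\mathbb Eh_t(X_{t,j-2})\}\prec r_0^ds^dy_Q.\tag{4.5}$$
By Lemma 4.1 on the residue classes modulo $r_0$, the centered sum of the $h_t(X_{t,0})$ is $\prec r_0^ds^{d/2}\le r_0^ds^dy_Q$. It remains to treat the increments $h_t(X_{t,l})-h_t(X_{t,l-1})$, $1\le l\le j-2$, which are bounded by $C|Y_{t,l}|$.

If $r_l\ge s$, each centered increment is $\prec y_Q$, by (4.2) and (4.4).

If $r_l<s$, cut $Q$ along a grid of mesh $r_l$ into $O((s/r_l)^d)$ boxes. The sum of the increments over one box has $L^2$ norm $O(r_l^{3d/2-\beta})$. By (4.4), this sum is also
$$\prec r_l^{3d/2-\beta}+r_l^{d-\beta}M_Q\le s^dy_Q.$$
Lemma 4.1 with $T=s^{3d/2-\beta}$ shows that the centered sum over $Q$ is $\prec s^dy_Q$. Summing over the $O(\log N)$ values of $l$ proves (4.5).

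*Step 2: the size of one block.* Put $\tilde g_t=g_t'(X_{t,j-2})-\mathbb Eg_t'(X_{t,j-2})$. By the mean value theorem and (4.2),
$$H_t(X_{t,j})-H_t(X_{t,j-1})=\tilde g_tY_{t,j}+e_t,$$
where
$$|e_t|\le C|Y_{t,j}|\min\big\{1,\ |Y_{t,j}|+|Y_{t,j-1}|+r_{j-2}^{d/2-\beta}\big\}.$$
By (4.4), $e_t\prec\psi(y_Q)$. Next,
$$\sum_{t\in Q}\tilde g_tY_{t,j}=r_j^{-\beta}\sum_{u\in U}G_u\zeta_u,\qquad G_u=\sum_{t\in Q}r_j^\beta b_{u-t}\,I(r_{j-1}<|u-t|\le r_j)\,\tilde g_t,$$
where $U=\bigcup_{t\in Q}\{u:r_{j-1}<|u-t|\le r_j\}$ has $O(r_j^d)$ points.

The coefficients of the $\tilde g_t$ in $G_u$ are bounded. Hence $G^*=1+\max_{u\in U}|G_u|$ is at most $Cs^d$. Together with (4.5) and $s^dy_Q\ge1$, this gives
$$G^*\prec r_0^ds^d\min(1,y_Q).$$
The variables $G_u/G^*$ are tame, bounded by 1, and supported within distance $r_{j-2}$ of $Q$. On the other hand, $\operatorname{dist}(U,Q)>3r_{j-2}$. So (4.1) applies with these multipliers and gives $\sum_{t\in Q}\tilde g_tY_{t,j}\prec G^*y_Q$. Altogether,
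$$V_Q\prec r_0^ds^d\psi(y_Q)\le Cr_0^d\big(s^{2d-2\beta}+M_Q^{d/\beta}\big).\tag{4.6}$$
In the last inequality we used $\psi(y)\le y^2$ for the first term of $y_Q$, and $\psi(y)\le|y|^{d/\beta}$ for the second.

*Step 3: summation over the blocks.* Let $T=r_0^dN^\rho$ and $\mu=\min(2,p\beta/d)\in(1,2]$. Then $\mathbb EM_Q^{\mu d/\beta}\le Cs^d$. Since $\|V_Q\|_2\le CN^d$, the Cauchy–Schwarz inequality shows that the exceptional events in (4.6) contribute negligibly to $\mathbb E\psi(V_Q/T)$. Therefore
$$\sum_Q\mathbb E\psi(V_Q/T)\prec1+(N/s)^d\big(s^{4d-4\beta}N^{-2\rho}+s^dN^{-\mu\rho}\big)\le C,$$
because $2\rho\ge\max(d,4d-4\beta)$ and $\mu\rho\ge d$. Lemma 4.1 with $r=r_{j-2}$, together with (4.6), now gives
$$\sum_Q(V_Q-\mathbb EV_Q)\prec r_0^d\Lambda_N.$$

Sum over $j$ and add (4.3). It follows that the sum in Lemma 1.5 exceeds $N^{(2d+1)\eta}\Lambda_N$ in modulus with probability $O(N^{-k})$. Since $\eta$ and $k$ are arbitrary, the lemma is proved. $\square$

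## 5. Proof of Lemma 1.6

The next lemma replaces the smoothness assumption on the innovations. The expansion in its proof is in the spirit of Tikhomirov [14].

**LEMMA 5.1.** – *Fix $\eta\in(0,1)$ and $q\ge1$. Let $N^\eta\le\lambda\le N^d$ and $\lambda/2\le|a_l|\le2\lambda$ for $1\le l\le q$. If $|t_l-t_1|\ge N^\eta\lambda^{1/\beta}$ for $2\le l\le q$, then $\mathbb E\exp(i\sum_la_lX_{t_l})$ is negligible.*

*Proof.* – Fix $k$, and write $\sum_la_lX_{t_l}=\sum_uc_u\zeta_u$. For $D$ large enough, deleting the sites farther than $N^D$ from all the $t_l$ changes the expectation by $O(N^{-k})$, by (3.1).

Let $L=\lfloor N^{\eta/(2d)}\rfloor$, and define $R$ by
$$|a_1B|R^{-\beta}=(2/\sigma)L^{-d/2}.$$
Then $cL^2\le R\le CL\lambda^{1/\beta}=o(N^\eta\lambda^{1/\beta})$. Place $n=\lceil k\log_2N\rceil$ cubes $\Delta_1,\dots,\Delta_n$ of side $L$, at mutual distances at least $L$, within distance $O(L\log N)=o(R)$ of $t_1+R\omega$. Let $\Delta_j'$ be the set of sites outside $\Delta_j$ that lie within distance $L^{1/2}$ of it.

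On these sets, the terms with $l\ge2$ contribute $O(N^{-\eta\beta})=o(L^{-d/2})$ to $c_u$. So (1.3) gives, uniformly on them,
$$c_u=\operatorname{sgn}(a_1B)\,(2/\sigma)L^{-d/2}(1+o(1)).$$
Let $Z_j$, $Z_j'$ and $Z_0$ denote $\exp(i\sum c_u\zeta_u)$, with the sum taken over $\Delta_j$, over $\Delta_j'$ and over the remaining sites, respectively. The variance of the sum over $\Delta_j$ tends to 4, so $\mathbb EZ_j\to e^{-2}$ by Lemma 3.1. Since $|\Delta_j'|=o(L^d)$, (3.1) gives $\mathbb E|Z_j'-1|\to0$. Hence, for large $N$ and all $j$,
$$|\mathbb EZ_j|\le1/4,\qquad \mathbb E|Z_j'-1|\le1/4.$$

Now expand
$$Z_0\prod_{j=1}^nZ_jZ_j'=\sum_{\mathcal J\subset\{1,\dots,n\}}Z_0\prod_{j\in\mathcal J}Z_j(Z_j'-1)\prod_{j\notin\mathcal J}Z_j.$$
All partial products are tame and bounded by $2^n\le2N^k$. For $j\notin\mathcal J$, the support of $Z_j$ is at distance at least $L^{1/2}$ from the supports of the other factors. By (F), these $Z_j$ can be taken out of the expectation one at a time.

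The expectation that remains is bounded in modulus by $\mathbb E\prod_{j\in\mathcal J}|Z_j'-1|$, which again factorizes by (F). So each term has expectation at most $4^{-n}$ in modulus, up to a negligible error. There are $2^n$ terms, and the total is $O(N^{-k})$. $\square$

Taking $q=1$ and $\lambda=N$ proves the assertion of Lemma 1.6 about $\phi$.

Put $w_\lambda(y)=(1+\lambda^2y^2)^{-1}$. Let $\mathcal P_\lambda$ be the class of real continuous functions $h$ such that $|h|\le w_\lambda(\cdot-x)$ for some $x$, and $\hat h$ vanishes outside $\{\lambda/2\le|a|\le2\lambda\}$. For such functions, $\int|\hat h|\le3\pi$. Fix an even $q$ and define, for $s\ge1$,
$$\Psi(s)=\max_{1\le n\le s}\ \sup_{(x_t)}\ n^{-d/2}\Big\|\sum_{t\in A_n}w_{n^{d/2}}(X_t-x_t)\Big\|_q.$$
This function is nondecreasing, and $0<\Psi(1)\le\Psi(s)\le s^{d/2}$.

**LEMMA 5.2.** – *Let $0<\eta<1-\nu$, $N^\eta\le\lambda\le2N^{d/2}$ and $h_t\in\mathcal P_\lambda$. Then*
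$$\Big\|\sum_{t\in A_N}h_t(X_t)\Big\|_q\le CN^{d/2+d\eta}\,\Psi(CN^{\nu+\eta}).$$

*Proof.* – Let $R=\lceil N^\eta\lambda^{1/\beta}\rceil$, so that $R\le CN^{\nu+\eta}\le N$. Cut $A_N$ along a grid of mesh $R$ into $O((N/R)^d)$ boxes $Q$, and put $V_Q=\sum_{t\in Q}h_t(X_t)$. Splitting into $2^d$ families, we may assume that the boxes are more than $R$ apart.

Expand $\mathbb E(\sum_QV_Q)^q$. By Fourier inversion and Lemma 5.1, the terms in which some box occurs exactly once have a negligible sum. Since $\sum|V_Q|^l\le(\sum V_Q^2)^{l/2}$ for $l\ge2$, the other terms sum to at most $C\,\mathbb E(\sum V_Q^2)^{q/2}$. Hence
$$\Big\|\sum_QV_Q\Big\|_q\le C+C(N/R)^{d/2}\max_Q\|V_Q\|_q.$$
As $\nu<1$, we have $R^{d/2}\le CN^{d\eta/2}\lambda$, and so $w_\lambda\le CN^{d\eta}w_{R^{d/2}}$. By stationarity, $\|V_Q\|_q\le CN^{d\eta}R^{d/2}\Psi(R)$. $\square$

**LEMMA 5.3.** – *$\Psi(s)=O(s^e)$ for every $e>0$.*

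*Proof.* – Let $\chi$ be the convolution of $w_1$ with $K(\cdot/4)^2$. Then $cw_1\le\chi\le Cw_1$, and $\hat\chi$ vanishes outside $[-1,1]$.

Fix $0<\eta<1-\nu$ and put $\lambda_j=2^jN^\eta$. Let $J$ be the least index with $\lambda_J\ge N^{d/2}$, and let $\tilde\chi=\chi(\lambda_J\,\cdot)$. Then $w_{N^{d/2}}\le C\tilde\chi$. Since $\tilde\chi=\tilde\chi*K_{\lambda_J}$, we have the Littlewood–Paley decomposition
$$\tilde\chi=\tilde\chi*K_{\lambda_0}+\sum_{j=1}^J\tilde\chi*(K_{\lambda_j}-K_{\lambda_{j-1}}).$$
Now $|K_\lambda|\le C\lambda w_\lambda$, and the Cauchy densities $\lambda w_\lambda/\pi$ form a convolution semigroup in the parameter $1/\lambda$. Therefore
$$|\tilde\chi*K_\lambda|\le C(\lambda/\lambda_J)\,w_\lambda,\qquad \lambda\le\lambda_J.$$
So the first term of the decomposition is $O(N^{\eta-d/2})$, and the $j$th term is a bounded multiple of an element of $\mathcal P_{\lambda_j}$. Since $J=O(\log N)$, Lemma 5.2 gives
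$$N^{-d/2}\Big\|\sum_{t\in A_N}w_{N^{d/2}}(X_t-x_t)\Big\|_q\le CN^{(d+1)\eta}\,\Psi(CN^{\nu+\eta}).$$

Thus $\Psi(s)=O(s^e)$ implies $\Psi(s)=O(s^{(d+1)\eta+(\nu+\eta)e})$. Let $e_*\le d/2$ be the infimum of the positive exponents $e$ for which $\Psi(s)=O(s^e)$. Letting $e\downarrow e_*$ and $\eta\downarrow0$, we obtain $e_*\le\nu e_*$. Hence $e_*=0$. $\square$

*Proof of Lemma* 1.6. – Since $\int K=1$,
$$|I(y\le0)-\iota_\lambda(y)|\le\int_{|v|\ge\lambda|y|}|K(v)|\,dv\le Cw_\lambda(y).$$
With $\lambda_j$ and $J$ as in the last proof,
$$I(y\le0)-\iota_{\lambda_0}(y)=\{I(y\le0)-\iota_{\lambda_J}(y)\}+\sum_{j=1}^J\{\iota_{\lambda_j}(y)-\iota_{\lambda_{j-1}}(y)\}.$$
The first term is bounded by $Cw_{N^{d/2}}(y)$, so it contributes at most $CN^{d/2}\Psi(N)$ to the $L^q$ norm. The $j$th term is bounded by $Cw_{\lambda_j}(y)$ and has derivative $K_{\lambda_{j-1}}-K_{\lambda_j}$. It is therefore a bounded multiple of an element of $\mathcal P_{\lambda_j}$. This class is preserved by translations and by multiplication by $\gamma_t$, so Lemmas 5.2 and 5.3 give the required bound. $\square$

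## 6. Proof of Theorem 1.4

In this section the innovations are i.i.d. Write $x_t=x+\xi_{N,t}$, $z=N^{\alpha\beta/d}$ and $[y]_u=|y|(1+|u|/N)^{-\beta}$. The effect of an innovation of size $y$ at the site $u$ is described by
$$T_{u,y}(x)=\sum_{t\in A_N}\gamma_{N,t}\{F(x_t-yb_{u-t})-F(x_t)+f(x_t)\,yb_{u-t}\}.$$
Since $f$ and $f'$ are bounded,
$$\sup_x|T_{u,y}(x)|\le C\sum_{t\in A_N}\psi(yb_{u-t})\le C[y]_u^{d/\beta}.\tag{6.1}$$
For $|u|\le2N$, the last inequality follows by splitting the sum at $|u-t|_+=|y|^{1/\beta}$. For $|u|>2N$, it follows from $\psi(v)\le|v|^{d/\beta}$.

**LEMMA 6.1.** – *There is $c_0>0$ such that, for every fixed $C_0$, uniformly in $u$ and $y$ with $[y]_u\le C_0z$,*
$$\mathbb P\Big(\sup_x|\mathcal S_N(x)-T_{u,y}(x)|>N^{\alpha-c_0}\ \Big|\ \zeta_u=y\Big)=O(N^{-c_0}).$$

*Proof.* – Replace $\zeta_u$ by an independent copy $\zeta_u'$. The resulting field $X'$ has the law of $X$ and is independent of $\zeta_u$. Given $\zeta_u=y$, we have $X_t=X_t'+y'b_{u-t}$ with $y'=y-\zeta_u'$.

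Let $\mathcal S_N'(x,\vartheta)$ be the remainder for $X'$, with $m=1$ and $v_{N,t}=b_{u-t}$. Then
$$\mathcal S_N(x)=\mathcal S_N'(x,-y')+T_{u,y'}(x)+R_{y'}(x),$$
where
$$R_y(x)=\sum_{t\in A_N}\gamma_{N,t}\{f(x_t)-f(x_t-yb_{u-t})\}X_t'.$$
By Corollary 1.2, the first term is uniformly at most $N^{(\alpha+\rho)/2}$ in modulus, except with probability $O(N^{-c})$.

Replacing $y'$ by $y$ in the other two terms costs at most
$$C|\zeta_u'|\sum_{t\in A_N}|b_{u-t}|(1+|X_t'|),$$
whose mean is $O(N^{d-\beta})$. By Fourier inversion,
$$\mathbb E\sup_x|R_y(x)|\le\int|\phi(a)|\,\Big\|\sum_{t\in A_N}\gamma_{N,t}e^{-ia\xi_{N,t}}(1-e^{iayb_{u-t}})X_t'\Big\|_2\,da.$$
The coefficient of $X_t'$ is at most $2|ayb_{u-t}|^\nu\le C|ay|^\nu|u-t|_+^{-d/2}$ in modulus. Apply (3.2) on dyadic shells around $u$ if $|u|\le2N$, and on all of $A_N$ otherwise. In both cases the norm is at most $C|a|^\nu[y]_u^\nu N^{d-\beta}$. Hence
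$$\mathbb E\sup_x|R_y(x)|\le CN^{\alpha/2+d-\beta}.$$
Since $\alpha>\rho\ge2d-2\beta$, the exponents $(\alpha+\rho)/2$, $d-\beta$ and $\alpha/2+d-\beta$ are all smaller than $\alpha$. Markov's inequality completes the proof. $\square$

*Proof of* (1.6). – By (6.1), we can choose $c'>0$ such that $\sup|T_{u,y}|\le\varepsilon N^\alpha/2$ whenever $[y]_u\le c'z$. Put $\eta=c_0/p$ and $\mathcal E=\{\mathcal S_N^*>\varepsilon N^\alpha\}$.

By Theorem 1.1, $\mathbb P(\mathcal E,\ M_N\le zN^{-\eta})$ is negligible. By (3.3), $\mathbb P(M_N>c'z)\le CN^dz^{-p}$. By Lemma 6.1, the rest of $\mathcal E$ has probability at most
$$\sum_u\mathbb P\big(\mathcal E,\ zN^{-\eta}<[\zeta_u]_u\le c'z\big)\le CN^{-c_0}\sum_u\mathbb P\big([\zeta_u]_u>zN^{-\eta}\big)\le CN^dz^{-p}.$$
Finally, $N^dz^{-p}=N^{-\kappa(\alpha)}$. $\square$

*Proof of* (1.7). – We first check that $f'$ is integrable. On a half-line, the Landau–Kolmogorov inequality states that
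$$\sup|g''|\le C(\sup|g|)^{3/4}(\sup|g^{(8)}|)^{1/4}.$$
Apply it to the two tails of $F$, which are $O(x^{-2})$. This gives $f'(x)=O(|x|^{-3/2})$.

Now let $\gamma_{N,t}\equiv1$ and $\xi_{N,t}\equiv0$. Integration by parts gives
$$\int T_{u,y}(x)f'(x)\,dx=\frac12\sum_{t\in A_N}\int\{f(x)-f(x-yb_{u-t})\}^2\,dx.\tag{6.2}$$
Let $u\in\mathcal U=[N/4,3N/4]^d\cap\mathbb Z^d$ and $C_1z<|y|\le2C_1z$. Then $|y|^{1/\beta}=o(N)$, because $\alpha<d$.

Consider the sites $t$ for which $u-t$ lies in a narrow fixed cone around $\omega$ and $|y|^{1/\beta}\le|u-t|\le2|y|^{1/\beta}$. For large $N$ there are at least $c|y|^{d/\beta}$ of them, all in $A_N$. By (1.3), the corresponding values $|yb_{u-t}|$ lie in a fixed compact subset of $(0,\infty)$. The function $v\mapsto\int\{f(x)-f(x-v)\}^2dx$ is continuous, and positive for $v\ne0$. So (6.2) implies
$$\sup_x|T_{u,y}(x)|\ge c|y|^{d/\beta}\ge cC_1^{d/\beta}N^\alpha,$$
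with $c$ independent of $C_1$. Choose $C_1$ so that the right side is at least $2\varepsilon N^\alpha$.

Let $\pi_N=\mathbb P(C_1z<|\zeta_0|\le2C_1z)$ and $\mathcal E_u=\mathcal E\cap\{C_1z<|\zeta_u|\le2C_1z\}$. By Lemma 6.1, $\mathbb P(\mathcal E_u)\ge\pi_N/2$ for $u\in\mathcal U$ and large $N$. By independence, $\mathbb P(\mathcal E_u\cap\mathcal E_v)\le\pi_N^2$ for $u\ne v$. Since $|\mathcal U|\pi_N\le CN^{-\kappa(\alpha)}\to0$, Bonferroni's inequality gives
$$\mathbb P(\mathcal E)\ge\tfrac12|\mathcal U|\pi_N-|\mathcal U|^2\pi_N^2\ge cN^d\pi_N.\qquad\square$$
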